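\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\s}{\mathit{sup}}
\newcommand{\conf}{\mathit{conf}}
\newcommand{\wid}{\mathit{wd}}
\newcommand{\FC}{\mathit{FC}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Small Nearly Lossless Bases of Association Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basis of association rules is a short list of rules from which all the others
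follow. We ask how short such a list can always be made. If each rule is only
known to reach a given support and confidence, as with the representative rules,
then $2^{\Omega(n)}$ rules may be needed on $n$ items, under any sound method of
deduction and even if a constant error is tolerated. If the values of support
and confidence are recorded, approximate inclusion--exclusion gives
$2^{\tilde O(\sqrt n)}$ rules, and no choice made without looking at the data
does essentially better. We prove that every dataset has a list of
$2^{\tilde O(n^{1/4})}$ rules that entails the support and confidence of all
frequent rules up to any inverse polynomial error. One greedy pass over the
frequent closed sets finds it. We also show that polynomial size is impossible.
\end{abstract}

\section{Introduction}

An association rule $X\to Y$ reports that transactions containing the items in
$X$ tend to contain those in $Y$. Its support says how often all these items
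occur together, and its confidence says how reliable the tendency is. A dataset
on $n$ items can have exponentially many rules of high support and confidence.
One would therefore like to report only a \emph{basis}: a few true rules from
which the rest can be deduced.

Two kinds of deduction have been studied. In the first, each basis rule comes
with the values of its support and confidence, and one deduces the values for
other rules \cite{Lux,PTBSL,CG}. In the second, one only records and deduces that
rules reach certain thresholds. This leads to the representative rules
\cite{Kry98,AY} and to the basis $\B^*$ \cite{Bal}, each of minimum size for its
own notion of redundancy. Balc\'azar, Garc\'ia-Saiz, G\'omez-P\'erez and
T\^irn\u{a}uc\u{a} \cite{BGGT} repaired an algorithm from \cite{Kry01} and
showed how to generate both bases from the frequent closed sets. They chose the
second kind of deduction because the first asks for more.

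A basis of minimum size may still be huge. This paper is about the question that
motivates all these constructions: how many rules are always enough? We allow
any sound deduction, and we tolerate a small error $\eps$ in the deduced values,
in the spirit of \cite{MT}. We shall see that these concessions do not rescue
the second kind of basis, which can still need $2^{\Omega(n)}$ rules. For the
first kind, the best general bound we know of comes from approximate
inclusion--exclusion \cite{LN,KLS}: the supports of the itemsets of size
$O(\sqrt n\log(1/\eps))$ determine all supports up to $\eps$. That gives
$2^{\tilde O(\sqrt n)}$ rules. A theorem from \cite{KS} implies that $\sqrt n$
cannot be improved if the rules are chosen independently of the data.

We show that looking at the closed sets does improve it. Call a set of rules an
\emph{$\eps$-basis} of a dataset if every dataset giving the same supports and
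confidences to these rules gives the same support, up to $\eps$, to every
itemset.

\begin{theorem}\label{thm:main}
Let $\D$ be a dataset on $n\ge2$ items whose transactions have at most
$\ell\ge1$ items each, and let $0<\eps\le1/2$. Then $\D$ has an $\eps$-basis
with at most
\[
  \exp\bigl(O(\ell^{1/4}\log^{17}(n/\eps))\bigr)
\]
rules. It can be computed in polynomial time from $\D$ and the list of its
closed sets of support at least $\eps/n^3$.
\end{theorem}

The bound does not depend on the number of transactions, and one can always
take $\ell=n$. No confidence threshold enters the construction, so one basis
serves all of them.

The proof has two parts. First we bound the output of a greedy algorithm by a
linear-algebraic parameter, the \emph{width} of the dataset. This combines the
analysis of greedy approximation in \cite{DPW} with a squaring argument of Bazzi
\cite{Baz} (see also \cite{Raz}). Then we bound the width of every dataset, by
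means of a covering theorem. The transactions that fail to contain an itemset
$Z$ are trivially covered by at most $n$ groups, one for each item of $Z$. We
replace these by groups taken from a small family that does not depend on $Z$,
so that no transaction is covered more than $2\sqrt n$ times.

The work closest to the second part lies outside data mining. The algorithms of
\cite{DKR,CPS} adapt to the distribution of the examples in order to learn
conjunctions agnostically in time $2^{\tilde O(n^{1/3})}$. Bottesch, Gavinsky
and Klauck \cite{BGK} give a quantum protocol of cost $\tilde O(n^{1/4})$ for
set disjointness under product distributions. Their plan, a reduction to about
$\sqrt n$ candidates followed by a quadratic saving, is also ours. However,
their cost grows polynomially in the inverse of the error, and we need an error
below $n^{-3}$ even for constant $\eps$. Our reduction is a different one. It
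uses the density increments and the positivity of odd moments introduced by
Kelley and Meka \cite{KM}, which were applied to matrix products in
\cite{AFKLM}.

Two details of our setting deserve mention. A basis rule may have an empty
antecedent, and it need not be frequent. Also, an $\eps$-basis offers more than
good estimates. A small sample of transactions already estimates all supports
\cite{RU}, but it does not entail anything about the transactions left out. The
bounds deduced from a basis hold in every dataset consistent with it.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:alg} gives the
algorithm and analyzes it in terms of the width, which is bounded in
Section~\ref{sec:width}. Section~\ref{sec:comp} compares the result with other
kinds of bases and proves the lower bounds. Section~\ref{sec:concl} lists what
remains open.

\section{Preliminaries}\label{sec:prel}

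Fix a set $\U$ of $n\ge2$ items. Its subsets are the itemsets, and $XY$ stands
for $X\cup Y$. A dataset $\D$ is a nonempty finite multiset of itemsets, called
transactions. We regard it as a probability distribution, and any distribution
with rational probabilities arises in this way.

For an itemset $X$, let $\chi_X(t)$ be $1$ if $X\subseteq t$ and $0$ otherwise.
This function is defined for every $t\subseteq\U$, whether or not $t$ occurs in
$\D$, and $\chi_X\chi_Y=\chi_{XY}$. The \emph{support} of $X$ is
$\s(X)=\E_\D\chi_X$. The \emph{closure} $\overline X$ is the largest superset of
$X$ with the same support, so that $\chi_X$ and $\chi_{\overline X}$ coincide on
$\D$. We write $\FC_\tau$ for the family of sets with $X=\overline X$ and
$\s(X)\ge\tau$.

Distances between functions are measured in the seminorm
$\|f\|_\D=(\E_\D f^2)^{1/2}$. The \emph{width} $\wid(\delta)$ of $\D$ is the
least dimension of a linear space of real functions that contains, for every
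itemset $Z$, a function at distance at most $\delta$ from $\chi_Z$.

\subsection{Association Rules and Nearly Lossless Bases}

A rule $X\to Y$ has support $\s(XY)$ and confidence
$\conf(X\to Y)=\s(XY)/\s(X)$, taken to be $1$ if $\s(X)=0$. Primes indicate
values in a second dataset $\D'$ on the same items. Thus $\B$ is an
$\eps$-basis of $\D$ if every $\D'$ that gives each rule of $\B$ the same
support and confidence as $\D$ does satisfies
\begin{equation}\label{eq:close}
  |\s'(Z)-\s(Z)|\le\eps\qquad\text{for all }Z\subseteq\U .
\end{equation}
Confidences are then controlled as well. For a rule $X\to Y$ we have
\[
  (\conf'-\conf)\,\s(X)=\conf'\cdot(\s(X)-\s'(X))+\s'(XY)-\s(XY).
\]
Hence the confidence of each rule of support at least $\tau$ is determined up
to $2\eps/\tau$.

We say that a family $\cS$ of itemsets \emph{$\eps$-determines} $\D$ if
\eqref{eq:close} holds whenever $\s'(X)=\s(X)$ for all $X\in\cS$. In that case
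the rules $\emptyset\to X$, for nonempty $X\in\cS$, form an $\eps$-basis.
Conversely, the sets $X$ and $XY$ taken from the rules of an $\eps$-basis
$\eps$-determine $\D$. The two minimum sizes therefore differ by a factor of at
most $2$.

\begin{example}
Let $n$ be even, and let $\D$ consist of the $n$ transactions that lack exactly
one item. With both thresholds at $1/2$, the representative rules are the
$\binom n{n/2}$ rules $\emptyset\to Z$ with $|Z|=n/2$. However, the $n$ rules
$\emptyset\to x$ together with $\emptyset\to\U$ form a $0$-basis. The former say
that a transaction lacks one item on average, and the latter says that each
transaction lacks at least one. So each lacks exactly one, and the supports of
the single items fix the distribution.
\end{example}

\section{Generating a Basis from Closed Sets}\label{sec:alg}

Algorithm~\ref{alg} keeps a closed set when its indicator is far from the linear
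span of those kept so far. It then outputs small extensions of their pairwise
unions.

\begin{algorithm}[h]
\caption{$\eps$-Basis Generator}\label{alg}
\begin{algorithmic}[1]
\STATE Input: dataset $\D$, error $\eps$, and $\FC_\tau$ for $\tau=\eps/n^3$
\STATE $\cO=\{\emptyset\}$
\FORALL{$Z\in\FC_\tau$}
  \IF{the distance from $\chi_Z$ to $\mathrm{span}\{\chi_X\mid X\in\cO\}$
      exceeds $\sqrt\tau$}
    \STATE add $Z$ to $\cO$
  \ENDIF
\ENDFOR
\STATE $\cS=\{XYW\mid X,Y\in\cO,\ W\subseteq\U,\ |W|\le3\}$
\STATE output $\emptyset\to Z$, with its support, for each nonempty $Z\in\cS$
\end{algorithmic}
\end{algorithm}

The inner product of $\chi_X$ and $\chi_Y$ is $\s(XY)$, so the test in line~4 is
linear algebra over the rationals. The running time is thus polynomial in the
size of the input.

\begin{proposition}\label{prop:correct}
The output of Algorithm~\ref{alg} is an $\eps$-basis of $\D$.
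\end{proposition}

\begin{proof}
For every itemset $Z$ there is a linear combination $f_Z$ of the functions
$\chi_X$, $X\in\cO$, with $\|f_Z-\chi_Z\|_\D\le\sqrt\tau$. If $\s(Z)\ge\tau$,
this holds because $\overline Z$ was examined. Otherwise $f_Z=0$ will do.

Write $Z=\{z_1,\dots,z_k\}$ and $Z_j=\{z_1,\dots,z_j\}$. Considering the first
missing item gives the identity
$\chi_Z=1-\sum_{j=1}^k(1-\chi_{z_j})\chi_{Z_{j-1}}$. Define
\[
  h_Z=1-\sum_{j=1}^k(1-\chi_{z_j})f_{Z_{j-1}},\qquad
  u_Z=h_Z^2,\qquad
  l_Z=1-\sum_{j=1}^k(1-\chi_{z_j})u_{Z_{j-1}} .
\]
Then $\|h_Z-\chi_Z\|_\D\le n\sqrt\tau$, and $h_Z(t)=1$ whenever $Z\subseteq t$.
Consequently, at every $t\subseteq\U$,
\[
  u_Z-\chi_Z=(h_Z-\chi_Z)^2\ge0,\qquad
  \chi_Z-l_Z=\sum_{j=1}^k(1-\chi_{z_j})(u_{Z_{j-1}}-\chi_{Z_{j-1}})\ge0 .
\]
Under $\D$, the first difference has mean at most $n^2\tau$, and so the second
has mean at most $n^3\tau=\eps$.

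Both $u_Z$ and $l_Z$ are linear combinations of functions $\chi_X$ with
$X\in\cS$. If $\D'$ gives these sets the same supports as $\D$, then
\[
  \s(Z)-\eps\le\E_\D l_Z=\E_{\D'}l_Z\le\s'(Z)
  \le\E_{\D'}u_Z=\E_\D u_Z\le\s(Z)+\eps. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:size}
Algorithm~\ref{alg} outputs at most $4(n+1)^3\,\wid(\tau/2)^2$ rules.
\end{proposition}

\begin{proof}
Let $R=\wid(\tau/2)\ge1$. It suffices to show that $|\cO|<2R$. Otherwise,
consider the Gram matrix of the indicators of the first $2R$ members of $\cO$.
Each is at distance more than $\sqrt\tau$ from the span of the earlier ones, so
the determinant exceeds $\tau^{2R}$.

The trace is at most $2R$, so the $R$ largest eigenvalues have product at most
$2^R$. All $2R$ vectors lie within $\tau/2$ of one space of dimension $R$. By
the Eckart--Young theorem, the $R$ smallest eigenvalues have sum at most
$2R(\tau/2)^2$, and hence product at most $(\tau^2/2)^R$. The determinant is
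then at most $\tau^{2R}$, a contradiction.
\end{proof}

\section{Bounding the Width of a Dataset}\label{sec:width}

A \emph{population} is a finite probability space whose points all have positive
probability. Its nonempty subsets are populations under the conditional
distribution. Suppose that each point $t$ carries a set $M(t)\subseteq V$, which
will eventually be the set of items it lacks. We say that $Z\subseteq V$
\emph{hits} $t$ if $Z\cap M(t)\ne\emptyset$.

\begin{theorem}\label{thm:cover}
Let $1\le v=|V|\le n$, $0<\eta\le1/2$ and $\Lambda\ge2$. Let $A$ be a population
whose points have probability at least $e^{-\Lambda}$ and carry sets
$M(t)\subseteq V$. There is a family $\G$ of at most
\[
  \exp\bigl(O(\log^{15}n\,\log(1/\eta)+\log^2n\,\log\Lambda)\bigr)
\]
nonempty subsets of $A$ such that every $Z\subseteq V$ has a subfamily
$\G_Z\subseteq\G$ with the following properties.
\begin{itemize}
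\item[(a)] Every point hit by $Z$ lies in a member of $\G_Z$.
\item[(b)] Within each member of $\G_Z$, the points not hit by $Z$ have
conditional probability at most $\eta$.
\item[(c)] No point lies in more than $2\sqrt v$ members of $\G_Z$.
\end{itemize}
\end{theorem}

We shall represent $Z$ and $M(t)$ by vectors $a$ and $b(t)$. Parts of these
vectors that are concentrated on few items are cut off and treated recursively.
For the remaining parts, the population splits into cells on which $\ip ab$ is
nearly constant. If the constant is large, almost all of the cell is hit. If it
is small, the items can be reweighted so that every product $a_ib_i$ doubles.
After logarithmically many doublings, only $\sqrt v$ of these products can be
nonzero.

The parameters are
\[
  q=\lceil\log_2n\rceil,\qquad K=4q,\qquad
  \alpha=\frac{K^2(1+\ln n)}{v},\qquad
  \kappa=\frac1{10240\,\alpha v^2},
\]
and $r$ is the least even integer with $2^{-r}\le\eta$. Note that $\kappa\le1$,
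$\alpha/\kappa=O(\log^6n)$ and $\log(v/\kappa)=O(\log n)$. The Euclidean norm of
a vector or tensor is written $\|\cdot\|$. For $I=(i_1,\dots,i_j)\in V^j$ we put
$x_I=x_{i_1}\cdots x_{i_j}$; these are the entries of $x^{\otimes j}$. If $x,x'$
are independent random vectors with the same distribution, then
\begin{equation}\label{eq:tensor}
  \E\ip x{x'}^j=\|\E x^{\otimes j}\|^2\ge0 .
\end{equation}

\subsection{Heavy Sets}

A \emph{weight vector} is a nonnegative vector indexed by $V$ whose entries sum
to at most $1$. A nonempty set $B\subseteq V$ is \emph{heavy} for a weight
vector $x$ if
\[
  \sum_{i\in B}x_i\ge K\sqrt{|B|/v}.
\]
To \emph{cut} $B$ from $x$ is to set its entries in $B$ to zero. If
$B_1,B_2,\dots$ are cut in turn, each being heavy when it is cut, then
\begin{equation}\label{eq:cuts}
  \sum_j\sqrt{|B_j|}\le\sqrt v/K .
\end{equation}
In particular, there are at most $\sqrt v$ cuts, and a heavy set has at most
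$v/16$ elements.

Given a nonnegative vector $w$, fix an ordering of $V$ by nonincreasing $w_i$.
Its $v$ nonempty initial segments are the \emph{top sets} of $w$.

\begin{lemma}\label{lem:top}
If no top set of $w$ is heavy for the weight vector $x$, then
$\ip xw\le\sqrt\alpha\,\|w\|$.
\end{lemma}

\begin{proof}
Number the items so that $w_1\ge\dots\ge w_v$, and put $w_{v+1}=0$. Summing by
parts twice,
\[
  \ip xw=\sum_{j=1}^v(w_j-w_{j+1})\sum_{i\le j}x_i
  \le\frac K{\sqrt v}\sum_{j=1}^vw_j\bigl(\sqrt j-\sqrt{j-1}\bigr)
  \le\frac K{\sqrt v}\sum_{j=1}^v\frac{w_j}{\sqrt j}.
\]
Now apply the Cauchy--Schwarz inequality and $\sum_{j\le v}1/j\le1+\ln n$.
\end{proof}

\subsection{Cells}

Let each point of a population have a weight vector $b=b(t)$. A \emph{cell} is a
nonempty subset $C$, together with a nonnegative vector $p$, such that:
\begin{itemize}
\item[(C1)] for every $t\in C$, we have $b_i(t)=0$ whenever $p_i=0$, and
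$\sum_{i:p_i>0}b_i(t)/p_i\le4v$;
\item[(C2)] $\|\E_C(b-p)^{\otimes r}\|\le(40\kappa)^{r/2}$.
\end{itemize}
The first condition will allow the reweighting, and the second gives
concentration. Large cells exist unless there is something to cut.

\begin{lemma}\label{lem:cell}
There is $\beta>0$, depending only on $n,v,r$, with
$\log(1/\beta)=O(r\log^{13}n)$, such that the following holds for every
population with weight vectors. Either some set $B$ is heavy for $b(t)$ with
probability at least $\beta$, or some cell has probability at least $\beta$.
\end{lemma}

\begin{proof}
Put
\[
  k=r+1,\quad
  h=\Bigl\lceil\frac{k(4\alpha+\kappa)}\kappa\Bigr\rceil,\quad
  \rho=\frac{(\kappa/v)^{h/2}}h,\quad
  N=\Bigl\lfloor\frac{4\alpha}\kappa\Bigr\rfloor+1,\quad
  \beta=\frac{\rho^N}{2\sqrt v}.
\]
Then $h=O(r\log^6n)$ and $N=O(\log^6n)$, which gives the bound on $\beta$.
Assume that every set is heavy with probability less than $\beta$.

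\emph{Step 1: a subset on which the norm of the mean cannot grow.}
Let $S$ have probability at least $\rho^N$, and let $p=\E_Sb$. For every
nonempty $B$,
\[
  \sum_{i\in B}p_i\le K\sqrt{|B|/v}+\beta/\rho^N<2K\sqrt{|B|/v}.
\]
So no set is heavy for $p/2$. Lemma~\ref{lem:top}, with $x=p/2$ and $w=p$, gives
$\|p\|^2\le4\alpha$.

Start with $S$ equal to the whole population. As long as some $S'\subseteq S$
has $\Pr_S(S')\ge\rho$ and $\|\E_{S'}b\|^2>\|\E_Sb\|^2+\kappa$, replace $S$ by
$S'$. Since $N\kappa>4\alpha$, fewer than $N$ replacements take place. Fix the
final $S$, and put $p=\E_Sb$ and $Q=\|p\|^2+\kappa$. Then $\Pr(S)\ge\rho^N$ and
$\kappa\le Q\le4\alpha+\kappa$.

\emph{Step 2: an upper tail bound.}
Every $S'\subseteq S$ satisfies
$\|\E_S[\mathbf 1_{S'}b]\|\le\sqrt Q\,\Pr_S(S')+\rho$. This follows from the
choice of $S$ if $\Pr_S(S')\ge\rho$, and from $\|b\|\le1$ otherwise. Take
$S'=\{t\in S\mid b_I(t)>y\}$ and integrate over $y\in[0,1]$ to get
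\[
  \|\E_S[b_I\,b]\|\le\sqrt Q\;\E_Sb_I+\rho\qquad(I\in V^j).
\]
Let $m_j=\|\E_Sb^{\otimes j}\|$, with $m_0=1$. The triangle inequality gives
$m_{j+1}\le\sqrt Q\,m_j+\rho v^{j/2}$, and therefore
\[
  m_h\le Q^{h/2}\bigl(1+h\rho(v/\kappa)^{h/2}\bigr)=2Q^{h/2}.
\]
Let $b,b'$ come from two independent points of $S$, and let $\xi=\ip b{b'}\ge0$.
By \eqref{eq:tensor}, $\E\xi^h\le4Q^h$. Write $y_+=\max(y,0)$. Bernoulli's
inequality gives $(\xi/Q)^{h/k}\ge(h/k)(\xi-Q)_+/Q$, whence
\[
  \|(\xi-Q)_+\|_{L_k}\le4^{1/k}Qk/h\le2\kappa .
\]
Thus $\zeta=(\xi-\|p\|^2)_+$ satisfies $\|\zeta\|_{L_k}\le3\kappa$.

\emph{Step 3: the cell.}
The variable $\varphi=\ip bp-\|p\|^2$ has mean zero on $S$. It is the average of
$\xi-\|p\|^2$ over $b'$, so
$\E(-\varphi)_+=\E\varphi_+\le\E\zeta\le3\kappa$. Also,
$\sum_{i:p_i>0}b_i/p_i$ has mean at most $v$ on $S$. Let $C$ consist of the
points of $S$ where $\varphi\ge-12\kappa$ and this sum is at most $4v$. By
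Markov's inequality $\Pr_S(C)\ge1/2$, so $\Pr(C)\ge\beta$. Since $p_i=0$ forces
$b_i=0$ throughout $S$, condition (C1) holds.

Now draw $b,b'$ independently from $C$, and put
\[
  \Delta=\ip{b-p}{b'-p}=\xi-\|p\|^2-\varphi-\varphi'\le\zeta+24\kappa .
\]
Passing from $S\times S$ to $C\times C$ multiplies $\E\zeta^k$ by at most $4$,
so $\|\Delta_+\|_{L_k}\le30\kappa$. As $k$ is odd and $\E\Delta^k\ge0$ by
\eqref{eq:tensor}, we have $\E|\Delta|^k\le2\,\E\Delta_+^k$. Since $k\ge3$, it
follows that $\|\Delta\|_{L_r}\le\|\Delta\|_{L_k}\le40\kappa$. By
\eqref{eq:tensor} again, this gives (C2).
\end{proof}

To use (C2) for an arbitrary vector $a$, we need to cut heavy sets from $a$ as
well. The next lemma shows that a short list of candidates, fixed in advance, is
enough. This is what keeps $\G$ small although there are $2^v$ sets $Z$.

\begin{lemma}\label{lem:list}
Every cell $(C,p)$ has a list $\cL_C$ of at most $rv^r$ nonempty subsets of $V$
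with the following property. If no member of $\cL_C$ is heavy for the weight
vector $a$, and $\ip ap\ge1/(8v)$, then $\Pr_C(\ip ab=0)\le\eta$.
\end{lemma}

\begin{proof}
Let $T=\E_C(b-p)^{\otimes r}$. For $I\in V^j$ with $0\le j\le r$, put
$\omega(I)=(\sum_{J\in V^{r-j}}T_{IJ}^2)^{1/2}$. If $j<r$, the vector
$(\omega(Ii))_{i\in V}$ has norm $\omega(I)$. Let $\cL_C$ consist of the top
sets of all these vectors.

By Lemma~\ref{lem:top}, $\sum_ia_i\,\omega(Ii)\le\sqrt\alpha\,\omega(I)$.
Applying this $r$ times,
\[
  \E_C\ip a{b-p}^r=\sum_{I\in V^r}a_IT_I
  \le\sum_{I\in V^r}a_I\,\omega(I)
  \le\alpha^{r/2}\|T\|\le(40\alpha\kappa)^{r/2}=(16v)^{-r}.
\]
Since $r$ is even, $\ip a{b-p}^r$ is nonnegative, and it is at least
$(8v)^{-r}$ when $\ip ab=0$. That event therefore has probability at most
$2^{-r}\le\eta$.
\end{proof}

\subsection{Covers of Small Overlap}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
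We use induction on $v$, keeping $n,\eta,\Lambda$ fixed. A \emph{call} $(S,B)$,
where $S\subseteq A$ and $|B|\le v/16$, applies the construction to the
population $S$ and the sets $M(t)\cap B\subseteq B$. The resulting family is
added to $\G$.

\emph{Construction of $\G$.}
A \emph{stage} consists of a nonempty subset of $A$ and, for each of its points,
a weight vector $b(t)$ that vanishes outside $M(t)$. There is one stage of level
$0$, namely $A$ with $b(t)=\mathbf 1_{M(t)}/v$. In a stage of level $j<q$, all
points are initially unassigned. While unassigned points remain, apply
Lemma~\ref{lem:cell} to them, with their current vectors.
\begin{enumerate}
\item If it gives a set $B$, let $S$ be the unassigned points for which $B$ is
heavy. Cut $B$ from their vectors and make the call $(S,B)$.
\item If it gives a cell $(C,p)$, declare the points of $C$ assigned and add $C$
to $\G$. Make the call $(C,B)$ for every $B\in\cL_C$ with $|B|\le v/16$. Open a
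stage of level $j+1$ on $C$, with the vectors
\[
  b^+_i(t)=\frac{b_i(t)}{4vp_i}\qquad(\text{and }b^+_i(t)=0\text{ if }p_i=0).
\]
These are weight vectors by (C1).
\end{enumerate}
For a stage of level $q$ and each $i\in V$, add to $\G$ the set of its points
with $b_i(t)>0$, if there are any.

\emph{Size of $\G$.}
Within a stage, let $c(t)$ count the cuts made so far from $b(t)$. Let $\Phi$ be
the sum of $\Pr(t)(1+\sqrt v-c(t))$ over the unassigned points. The factors
$1+\sqrt v-c(t)$ lie between $1$ and $2\sqrt v$, so each iteration multiplies
$\Phi$ by at most $1-\beta/(2\sqrt v)$. Initially $\Phi\le2\sqrt v$, and
$\Phi\ge e^{-\Lambda}$ as long as a point remains. Hence a stage has
$O(\sqrt v\,(\Lambda+\log v)/\beta)$ iterations.

Each iteration starts at most $rv^r+1$ calls and stages. Calls are nested to
depth $O(\log n)$, and each has $q+1$ levels. So all the stages form a tree of
depth $O(\log^2n)$. Each node has at most $\exp(O(r\log^{13}n+\log\Lambda))$
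children, and contributes at most that many sets. This gives the stated bound.

\emph{Choice of $\G_Z$.}
We visit some of the stages, each with a weight vector $a$ that vanishes outside
$Z$. The stage of level $0$ is visited with $a=\mathbf 1_Z/v$.

On visiting a stage of level less than $q$, we select the subfamily for
$Z\cap B$ from each call $(S,B)$ made in case~1. We then treat each of its cells
$(C,p)$ separately, with a fresh copy of $a$. While some $B\in\cL_C$ is heavy
for $a$, we cut it from $a$ and select the subfamily for $Z\cap B$ from the call
$(C,B)$. When no such set remains, there are two possibilities.
\begin{itemize}
\item If $\ip ap\ge1/(8v)$, we select $C$.
\item Otherwise $a^+_i=8vp_ia_i$ defines a weight vector, with which we visit
the stage opened on $C$.
\end{itemize}
On visiting a stage of level $q$, we select its sets for those $i$ with $a_i>0$.

The visited stages that contain a given point $t$ form a chain, with at most one
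on each level. The chain ends either with a selected cell containing $t$ or at
level $q$. Cuts only turn entries into zeros, and $a^+_ib^+_i(t)=2a_ib_i(t)$.
Therefore, at level $j$,
\begin{equation}\label{eq:inv}
  a_ib_i(t)\in\{0,\ 2^j/v^2\}\qquad\text{for all }i\in V .
\end{equation}

\emph{Property (a).}
Let $i\in Z\cap M(t)$, so that $a_ib_i(t)>0$ at the start. Suppose that,
somewhere along the chain of $t$, a set $B\ni i$ is cut from $b(t)$, or from $a$
in the cell of $t$. Then $t$ belongs to the corresponding call and is hit by
$Z\cap B$, so it is covered by induction. Otherwise the product stays positive,
and $t$ is covered at the end of its chain.

\emph{Property (b).}
For sets selected from calls this holds by induction, since a point hit by
$Z\cap B$ is hit by $Z$. For a selected cell it follows from
Lemma~\ref{lem:list}, since $\ip a{b(t)}>0$ implies that $Z$ hits $t$. A set
selected at level $q$ contains only points hit by $Z$.

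\emph{Property (c).}
On each level below $q$, the calls from which we select sets containing $t$ come
from two sequences of cuts, one from $b(t)$ and one from $a$. By induction and
\eqref{eq:cuts}, each sequence covers $t$ at most $2\sqrt v/K$ times. The total
over all levels is at most $4q\sqrt v/K=\sqrt v$.

The end of the chain contributes either one cell, or one set for each $i$ with
$a_ib_i(t)>0$ at level $q$. By \eqref{eq:inv} these products are at least $1/v$,
so their number is at most $\sqrt v\sum_i\sqrt{a_ib_i(t)}\le\sqrt v$. In all,
$t$ is covered at most $2\sqrt v$ times.
\end{proof}

\subsection{From Covers to Bases}

\begin{proposition}\label{prop:width}
If all transactions have at most $\ell\ge1$ items and $0<\delta\le1/2$, then
\[
  \wid(\delta)\le\exp\bigl(O(\ell^{1/4}\log^{17}(n/\delta))\bigr).
\]
\end{proposition}

\begin{proof}
If $\s(Z)\le\delta^2$, then $\chi_Z$ is within $\delta$ of zero. Draw
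$\lceil n/\delta^2\rceil$ transactions independently. With probability at least
$1-2^ne^{-n}>0$, every other itemset is contained in one of them. It is
therefore enough to find, for a single transaction $V$, a space of the stated
dimension that serves all $Z\subseteq V$. We may assume $V\ne\emptyset$.

Let $A$ be the set of distinct transactions of probability at least
$\delta^22^{-n}/4$. The others have total probability at most $\delta^2/4$.
Apply Theorem~\ref{thm:cover} to $A$, with $M(t)=V\setminus t$,
$\eta=\delta^2/(8\sqrt n)$ and $\Lambda=O(n+\log(1/\delta))$. It gives a family
with $|\G|\le\exp(O(\log^{16}(n/\delta)))$. Here $Z$ hits $t$ exactly when
$\chi_Z(t)=0$.

Let $L=2\sqrt\ell$ and $d=\lceil\frac12\sqrt L\,\ln(4/\delta)\rceil$. With $T_d$
the Chebyshev polynomial of degree $d$, put
\[
  P(x)=T_d\Bigl(\frac{L+1-2x}{L-1}\Bigr)\Big/\,T_d\Bigl(\frac{L+1}{L-1}\Bigr).
\]
The denominator is at least
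$\frac12\bigl(\frac{\sqrt L+1}{\sqrt L-1}\bigr)^d\ge\frac12e^{2d/\sqrt L}$.
Thus $P(0)=1$, and $|P|\le\delta/2$ on $[1,L]$.

For $Z\subseteq V$, let $g=\sum_{G\in\G_Z}\mathbf 1_G$, so that $g\le L$ by (c).
Let $f=P(g)$ on $A$ and $f=0$ elsewhere. Then $f$ lies in the span of
$\mathbf 1_A$ and the indicators of intersections of at most $d$ members of
$\G$. This space does not depend on $Z$, and its dimension is at most
$(|\G|+1)^d$, which is within the stated bound.

It remains to estimate the error on $A$. If $\chi_Z(t)=0$, then $g(t)\ge1$ by
(a), and the error is at most $\delta/2$. If $\chi_Z(t)=1$ and $g(t)=0$, there
is no error. At the remaining points the error is at most $5/4$. By (b) and (c),
their probability is at most
$\eta\sum_{G\in\G_Z}\Pr(G)\le2\eta\sqrt n=\delta^2/4$. Including the points
outside $A$,
\[
  \|f-\chi_Z\|_\D^2\le\frac{\delta^2}4+\frac{\delta^2}4+
  \frac{25}{16}\cdot\frac{\delta^2}4<\delta^2. \qedhere
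\]
\end{proof}

Theorem~\ref{thm:main} follows from Propositions~\ref{prop:correct},
\ref{prop:size} and~\ref{prop:width}, with $\delta=\eps/(2n^3)$.

\section{Comparison with Other Bases}\label{sec:comp}

Our basis records values rather than lower bounds, and it is chosen after seeing
the data. We show first that both features are necessary.

The following statement applies to the representative rules and to $\B^*$. It
also applies to any variant with deductions from several premises, or with
separate thresholds for each rule.

\begin{proposition}\label{prop:threshold}
For even $n$, there is a dataset $\D$ with the following property. For every set
$\B$ of fewer than $e^{n/1600}/4$ rules there is a dataset $\D'$ such that:
\begin{itemize}
\item each rule of $\B$ has support and confidence at least as high in $\D'$ as
in $\D$;
\item some rule has support and confidence $7/12>0.58$ in $\D$, but below $0.54$
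in $\D'$.
\end{itemize}
\end{proposition}

\begin{proof}
A transaction of $\D$ is obtained by choosing $k\in\{0,1,2\}$ uniformly, drawing
$k$ independent uniform items, and deleting them from $\U$. Then
$\s(X)=(1+u+u^2)/3$, where $u=1-|X|/n$. Every rule $\emptyset\to Z$ with
$|Z|=n/2$ has support and confidence $7/12$.

For such a $Z$, put $d_X=(|X\cap Z|-|X\setminus Z|)/n$, and let $\theta=1/40$.
If $Z$ is uniformly random, Hoeffding's inequality for sampling without
replacement \cite{Hoe} gives $\Pr(|d_X|>\theta)\le2e^{-\theta^2n}$ for each $X$.
So we can fix $Z$ with $|d_X|,|d_{XY}|\le\theta$ for every rule $X\to Y$ in $\B$.

To obtain $\D'$, take the transaction $\U$ with probability $3\theta$. Otherwise
proceed as for $\D$, except that for $k=2$ one item is drawn from $Z$ and the
other from its complement. Then
\[
  \s'(X)=3\theta+(1-3\theta)\bigl(\s(X)-d_X^2/3\bigr).
\]
In particular, $\s'(Z)=(1+3\theta)/2<0.54$.

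Let $X\subseteq W$ with $|d_X|,|d_W|\le\theta$, and let
$\Delta=\s(X)-\s(W)$. We have $|d_W-d_X|\le|W\setminus X|/n\le3\Delta$, and so
\begin{align*}
  \s'(W)\s(X)-\s'(X)\s(W)
  &=3\theta\Delta-\tfrac{1-3\theta}3\bigl((d_W^2-d_X^2)\s(X)+d_X^2\Delta\bigr)\\
  &\ge(3\theta-2\theta-\theta^2/3)\Delta\ge0 .
\end{align*}
Thus no confidence in $\B$ decreases. Taking $X=\emptyset$ shows that no support
does either.
\end{proof}

Next we use the theorem of Klivans and Sherstov \cite{KS}, in the following
form: a linear space that approximates every $\chi_Z$ within $1/6$ at every
$t\subseteq\U$ has dimension $2^{\Omega(\sqrt n)}$.

\begin{proposition}
A family $\cS$ that $(1/3)$-determines every dataset on $\U$ has
$2^{\Omega(\sqrt n)}$ members.
\end{proposition}

\begin{proof}
Let $F$ be the span of $1$ and the $\chi_X$ with $X\in\cS$. By linear
programming duality, the uniform distance from $\chi_Z$ to $F$, if positive,
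equals $\sum_t\phi(t)\chi_Z(t)$ for a rational $\phi$ that is orthogonal to $F$
and has $\sum_t|\phi(t)|=1$. Then $2\phi_+$ and $2(-\phi)_+$ are datasets with
the same supports on $\cS$. Their supports for $Z$ differ by at most $1/3$, so
the distance is at most $1/6$.
\end{proof}

Even with both features, polynomial size cannot be reached.

\begin{proposition}\label{prop:lower}
Let $n\ge16$, let $k$ be an integer with $1\le k\le\sqrt n/\log_2n$, and let
$\eps<2^{-k-1}$. If $\D$ contains each itemset once, then every $\eps$-basis of
$\D$ has at least $n^{k/2}/2$ rules.
\end{proposition}

\begin{proof}
We show that no family $\cS$ of fewer than $n^{k/2}$ itemsets
$\eps$-determines $\D$. An itemset of size at most $\sqrt n$ contains at most a
fraction $n^{-k/2}$ of the $k$-sets. Hence there is a $k$-set $Z$ all of whose
supersets in $\cS$ have more than $\sqrt n$ items.

Let $\psi(t)$ be $1$ if $t$ contains none of the sets $Y\setminus Z$ with
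$Z\subseteq Y\in\cS$, and $0$ otherwise. It depends only on $t\setminus Z$, and
$\E_\D\psi\ge1-n^{k/2}2^{k-\sqrt n}\ge1/2$. Let $\D'$ contain $t$ with
multiplicity $1+(-1)^{|Z\setminus t|}\psi(t)$.

If $Z\not\subseteq Y$, toggling an item of $Z\setminus Y$ shows that the number
of transactions containing $Y$ is unchanged; this includes $Y=\emptyset$. If
$Z\subseteq Y\in\cS$, it is unchanged because $\chi_Y\psi=0$. However,
$\s'(Z)-\s(Z)=2^{-k}\,\E_\D\psi>\eps$.
\end{proof}

Finally, consider $\eps=0$, the setting of \cite{Lux}. Here the size is governed
by the number of distinct transactions, and not by the possibly exponential
number of closed sets. The upper bound adapts the variable-by-variable approach
to sparse interpolation \cite{Zip}.

\begin{proposition}
A dataset with $m$ distinct transactions has a $0$-basis of at most $mn$ rules.
For each fixed $k\ge1$, there are datasets with $m=\Theta(n^k)$ that require
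$\Omega(mn)$ rules.
\end{proposition}

\begin{proof}
Number the items $x_1,\dots,x_n$, and let $A_j$ be the set of projections of the
transactions onto the first $j$ items. The functions $\chi_X$ with
$X\subseteq\{x_1,\dots,x_j\}$ span all functions on $A_j$. Choose a linear basis
among them, indexed by a family $\cO_j$ of size $|A_j|\le m$. Let $\cS$ consist
of the sets $X\cup\{x_{j+1}\}$ with $X\in\cO_j$ and $0\le j<n$.

Suppose that $\D'$ has the same supports as $\D$ on $\cS$, and the same
distribution on the first $j$ items. For $y\in A_j$, consider the probability
that a transaction projects to $y$ and contains $x_{j+1}$. In both datasets,
these probabilities solve the same nonsingular linear system. So the
distributions agree on the first $j+1$ items, and by induction on all of them.

For the lower bound, let $\D$ contain each itemset of size at most $k$ once, and
let $|Y|=k+1$. Adding $(-1)^{|Y\setminus t|}$ to the multiplicity of each
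$t\subseteq Y$ changes the support of $Y$ and of no other itemset. Hence all
$\binom n{k+1}$ such sets belong to any family that $0$-determines $\D$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Once a small error is tolerated, the more demanding kind of basis turns out to
be far more concise in the worst case. Rules that only assert lower bounds may
have to number $2^{\Omega(n)}$. Rules with recorded values, chosen in advance,
have to number $2^{\Omega(\sqrt n)}$. When they are chosen from the closed sets,
$2^{\tilde O(n^{1/4})}$ always suffice.

We do not claim that the exponent $1/4$ is optimal. For $\eps=1/n$, the lower
bound of Proposition~\ref{prop:lower} is only $n^{\Omega(\log n)}$.
Algorithm~\ref{alg} makes no use of the covering construction, so any better
bound on the width would apply to it unchanged.

Our result is asymptotic. We have not optimized the logarithmic factors, and we
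have run no experiments. The algorithm also reads the closed sets at a low
support threshold, and these may be much more numerous than its output. Whether
a basis of this size can be found in comparable time from the transactions alone
remains open.

\begin{thebibliography}{99}

\bibitem[Abboud et al., 2024]{AFKLM}
Abboud, A., Fischer, N., Kelley, Z., Lovett, S., and Meka, R. (2024).
New graph decompositions and combinatorial Boolean matrix multiplication
algorithms. In \emph{Proc.\ STOC}.

\bibitem[Aggarwal and Yu, 2001]{AY}
Aggarwal, C.~C. and Yu, P.~S. (2001).
A new approach to online generation of association rules.
\emph{IEEE Trans.\ Knowl.\ Data Eng.}, 13(4):527--540.

\bibitem[Balc\'azar, 2010]{Bal}
Balc\'azar, J.~L. (2010).
Redundancy, deduction schemes, and minimum-size bases for association rules.
\emph{Logical Methods in Computer Science}, 6(2:3):1--33.

\bibitem[Balc\'azar et al., 2010]{BGGT}
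Balc\'azar, J.~L., Garc\'ia-Saiz, D., G\'omez-P\'erez, D., and
T\^irn\u{a}uc\u{a}, C. (2010).
Closed-set-based discovery of bases of association rules. arXiv:1012.0735.

\bibitem[Bazzi, 2009]{Baz}
Bazzi, L. (2009).
Polylogarithmic independence can fool DNF formulas.
\emph{SIAM J.\ Comput.}, 38(6):2220--2272.

\bibitem[Bottesch et al., 2015]{BGK}
Bottesch, R., Gavinsky, D., and Klauck, H. (2015).
Correlation in hard distributions in communication complexity. arXiv:1508.05189.

\bibitem[Calders and Goethals, 2002]{CG}
Calders, T. and Goethals, B. (2002).
Mining all non-derivable frequent itemsets. In \emph{Proc.\ PKDD}.

\bibitem[Chen et al., 2025]{CPS}
Chen, X., Patel, S., and Servedio, R.~A. (2025).
A mysterious connection between tolerant junta testing and agnostically learning
conjunctions. arXiv:2504.16065.

\bibitem[DeVore et al., 2013]{DPW}
DeVore, R., Petrova, G., and Wojtaszczyk, P. (2013).
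Greedy algorithms for reduced bases in Banach spaces.
\emph{Constr.\ Approx.}, 37:455--466.

\bibitem[Diakonikolas et al., 2025]{DKR}
Diakonikolas, I., Kane, D.~M., and Ren, L. (2025).
Faster algorithms for agnostically learning disjunctions and their implications.
arXiv:2504.15244.

\bibitem[Hoeffding, 1963]{Hoe}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{J.\ Amer.\ Statist.\ Assoc.}, 58:13--30.

\bibitem[Kahn et al., 1996]{KLS}
Kahn, J., Linial, N., and Samorodnitsky, A. (1996).
Inclusion-exclusion: exact and approximate.
\emph{Combinatorica}, 16(4):465--477.

\bibitem[Kelley and Meka, 2023]{KM}
Kelley, Z. and Meka, R. (2023).
Strong bounds for 3-progressions. In \emph{Proc.\ FOCS}.

\bibitem[Klivans and Sherstov, 2010]{KS}
Klivans, A.~R. and Sherstov, A.~A. (2010).
Lower bounds for agnostic learning via approximate rank.
\emph{Computational Complexity}, 19(4):581--604.

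\bibitem[Kryszkiewicz, 1998]{Kry98}
Kryszkiewicz, M. (1998).
Representative association rules. In \emph{Proc.\ PAKDD}, pages 198--209.

\bibitem[Kryszkiewicz, 2001]{Kry01}
Kryszkiewicz, M. (2001).
Closed set based discovery of representative association rules.
In \emph{Proc.\ IDA}, pages 350--359.

\bibitem[Linial and Nisan, 1990]{LN}
Linial, N. and Nisan, N. (1990).
Approximate inclusion-exclusion. \emph{Combinatorica}, 10(4):349--365.

\bibitem[Luxenburger, 1991]{Lux}
Luxenburger, M. (1991).
Implications partielles dans un contexte.
\emph{Math\'ematiques et Sciences Humaines}, 29:35--55.

\bibitem[Mannila and Toivonen, 1996]{MT}
Mannila, H. and Toivonen, H. (1996).
Multiple uses of frequent sets and condensed representations.
In \emph{Proc.\ KDD}.

\bibitem[Pasquier et al., 2005]{PTBSL}
Pasquier, N., Taouil, R., Bastide, Y., Stumme, G., and Lakhal, L. (2005).
Generating a condensed representation for association rules.
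\emph{J.\ Intell.\ Inf.\ Syst.}, 24(1):29--60.

\bibitem[Razborov, 2009]{Raz}
Razborov, A. (2009).
A simple proof of Bazzi's theorem. \emph{ACM Trans.\ Comput.\ Theory}, 1(1).

\bibitem[Riondato and Upfal, 2011]{RU}
Riondato, M. and Upfal, E. (2011).
Efficient discovery of association rules and frequent itemsets through sampling
with tight performance guarantees. arXiv:1111.6937.

\bibitem[Zippel, 1979]{Zip}
Zippel, R. (1979).
Probabilistic algorithms for sparse polynomials.
In \emph{Proc.\ EUROSAM}, pages 216--226.

\end{thebibliography}
\end{document}
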